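\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\Ed}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\1}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\title{\LARGE\bf Almost Global Splay State Stabilization of Pulse Coupled Oscillators: Exact on Hamiltonian Networks, Arbitrarily Accurate on Connected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
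\begin{document}
\maketitle

\begin{abstract}
This note studies splay state stabilization without all-to-all coupling. The oscillators are identical and deterministic, store only their phase, and exchange anonymous pulses without delay. For each $n$, we construct one continuous phase response function that almost globally asymptotically stabilizes a set of exact splay configurations on every digraph with $n$ vertices and a Hamiltonian cycle. On an arbitrary connected undirected graph, a function depending on the graph and on a tolerance does the same for a set of periodic orbits within that tolerance of the splay state. A third design attains, on connected undirected graphs, any feasible separation between neighbors, up to the limit set by the circular chromatic number. All three results follow from a theorem that extends a local interaction rule to an almost globally convergent one. The functions obtained are very steep, and no bound on the transient is given.
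\end{abstract}

\section{Introduction}
A pulse coupled oscillator (PCO) emits a pulse at the end of each cycle and shifts its phase, according to a phase response function, when it hears one \cite{mirollo}. In the \emph{splay state}, the phases of a network are evenly spaced on the circle. The oscillators then fire in turn at equal intervals, which yields a round-robin schedule without a coordinator \cite{pagliari}. Equal firing intervals without equal phase spacing are known as weak desynchronization \cite{pagliari,phillips}.

For all-to-all networks, Ferrante and Wang \cite{fw} gave a class of continuous phase response functions that make the splay state almost globally asymptotically stable; see also \cite{gao}. They left other topologies as future work, and judged general ones to be beyond the reach of so simple an interaction. The difficulty, already visible in \cite{degesys}, is that two oscillators that do not hear each other can occupy the same phase unnoticed.

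The results we know for other topologies change either the goal or the mechanism. The protocol of \cite{ferrari} uses two timers per node and builds schedules within cliques, under conditions on how the cliques overlap. The randomized algorithms of \cite{motskin,cornejo} quickly separate neighbors by an amount of order $1/\Delta$, where $\Delta$ is the maximum degree, and the randomized algorithm of \cite{duffy} finds a coloring whenever one exists. Firing patterns are designed in \cite{memm} by tuning individual links. For continuous coupling with limited communication, \cite{sepulchre} relies on circulant graphs or on auxiliary consensus variables. For a discrete model on rings, \cite{buescu} proves almost global convergence to a family of twisted states, without selecting one of them.

In this note, we keep the mechanism of \cite{fw} and change only the shape of the phase response function. Near finitely many phases, we prescribe a rule that retains the desired configurations and expels the others. Elsewhere, the function is a steep zigzag, which turns the fine digits of the initial condition into a search of the state space.

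\subsection*{Contribution}
Theorem~\ref{th:ext} shows that this search succeeds from almost every initial condition, under two conditions on the local rule. We apply it three times.
\begin{enumerate}
\item One function, depending only on $n$, almost globally stabilizes exact splay configurations on all Hamiltonian digraphs with $n$ vertices (Theorem~\ref{th:ham}). Thus $n$ one-way links can suffice, and the oscillators need not know the cycle.
\item On every connected undirected graph, the splay state is almost globally stabilized to any prescribed accuracy, by a function depending on the graph and the accuracy. The same holds for every phase pattern, up to automorphisms of the graph (Theorem~\ref{th:conn}).
\item If only neighbors must be kept apart, then every feasible separation is attained almost globally on connected undirected graphs (Theorem~\ref{th:col}).
\end{enumerate}
These are existence results, with no claim of speed. Exact splay state stabilization on all connected graphs remains open.

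Letting chaos deliver the state to a local controller is an idea of Ott, Grebogi and Yorke \cite{ogy}, and transient chaos was proposed for constraint satisfaction in \cite{ercsey}. Our proof needs no ergodicity assumption. It rests on a volume count in the spirit of Moser's entropy argument \cite{moser}.

Sections I.A and I.B collect preliminaries. Section II gives the model and the problem, Section III the main results, and Section IV two examples.

{\small{\bf Notation}: Phases are measured in cycles, and logarithms are in base two. We write $\langle t\rangle$ for the fractional part of $t$, $|I|$ for the length of an interval $I$, $\1_n$ for the vector of ones, and $\mathcal V=\{1,\dots,n\}$, with $n\ge2$. For $e\in\R^n$, $\osc e=\max_ie_i-\min_ie_i$. For a permutation $\pi$, $\theta\circ\pi$ has entries $\theta_{\pi(j)}$. Digraphs have no loops. A \emph{graph} is undirected and is identified with a symmetric digraph. A digraph is \emph{Hamiltonian} if some directed cycle visits every vertex once.}

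\subsection{Preliminaries}
\begin{definition}
For $x,\theta\in\R^n$, let $\rho(x,\theta)=\min_{m\in\Z^n}\osc(x-\theta-m)$.
\end{definition}
The function $\rho$ is continuous. It vanishes exactly when $x$ and $\theta$ agree on the circle up to a common rotation.

A coordinate of a point drawn uniformly from a convex body has a log-concave density \cite{prekopa}. We need one property of such densities.

\begin{lemma}\label{lem:lc}
Let $X$ have a log-concave density $\varphi$ and distribution function $F$. Let $w=1/\sup\varphi$ and $\tau=\min\{F,1-F\}$. For every interval $I$ and every $x\in I$,
\[
\Pb(X\in I)\ge\tfrac12\tau(x)\min\{1,|I|/w\}.
\]
Moreover, $\Ex\log(\tau(X)/2)\ge-4$.
\end{lemma}
\begin{proof}
The nonnegative function $\varphi\circ F^{-1}$ is concave on $(0,1)$, since its right derivative is $(\ln\varphi)'\circ F^{-1}$; see \cite{bobkov}. Hence $\varphi\ge\tau/w$. On $I$, the function $\tau$ varies by at most $\Pb(X\in I)$. So either $\Pb(X\in I)\ge\tau(x)/2$, or $\varphi\ge\tau(x)/(2w)$ throughout $I$. The last claim holds because $\tau(X)$ is uniform on $[0,1/2]$.
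\end{proof}

\subsection{Hybrid systems}
We use the framework of \cite{goebel}. A system $\Hy=(C,f,D,G)$ flows by $\dot x=f(x)$ in $C$ and jumps by $x^+\in G(x)$ from $D$. The \emph{hybrid basic conditions} ask that $C$ and $D$ be closed, $f$ continuous, and $G$ nonempty and locally bounded on $D$ with closed graph.

\begin{definition}
A nonempty compact set $\A\subset C$ is \emph{almost globally asymptotically stable} (AGAS) if it is Lyapunov stable, and the set of points from which all maximal solutions are complete and converge to $\A$ contains a neighborhood of $\A$ in $C$ and has full Lebesgue measure in $C$.
\end{definition}

\section{Problem statement}
\subsection{System description}
Let $\Gr=(\mathcal V,\Ed)$ be a strongly connected digraph, where $(i,j)\in\Ed$ means that $j$ hears $i$. Each phase $x_i\in[0,1]$ grows at unit rate. When $x_i=1$, oscillator $i$ fires and returns to $0$, and each $j$ that hears it undergoes the \emph{reset}
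\[
x_j^+=R(x_j):=x_j+Q(x_j).
\]
We call $x_j$ the \emph{argument} of the reset and $R(x_j)$ its \emph{output}. The phase response function $Q$ is common to all oscillators. It is \emph{admissible} if it is continuous and $R([0,1])\subset(0,1)$.

\subsection{Hybrid modeling and dynamical properties}
Let $C=[0,1]^n$, $f=\1_n$, $D=\{x\in C:\max_ix_i=1\}$, and $G(x)=\{g^i(x):x_i=1\}$, where
\[
g^i_j(x)=\begin{cases}0&\text{if }j=i,\\ R(x_j)&\text{if }(i,j)\in\Ed,\\ x_j&\text{otherwise.}\end{cases}
\]
For the complete graph, this is the model of \cite{fw} up to scaling, except that simultaneous firings are processed one at a time.

\begin{proposition}\label{prop:basic}
Let $R$ be continuous with range in $[b,1-b]$, where $b>0$. Then $\Hy$ satisfies the hybrid basic conditions, and its maximal solutions are defined for all times $t\ge0$. A time interval of length $T$ contains at most $n^2(1+T/b)$ resets.
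\end{proposition}
\begin{proof}
The graph of $G$ is a finite union of compact sets. A solution can flow from $C\setminus D$ and jump from $D$, and $G(D)\subset C$. After a firing or a reset, an oscillator must flow for at least $b$ time units before it fires. Hence it fires at most $1+T/b$ times in the interval.
\end{proof}

Along a solution, the \emph{position} of oscillator $j$ is
\[
\theta_j=x_j-t+(\text{number of firings of $j$ so far}).
\]
It changes only when $j$ is reset, and then by $Q(x_j)$. The \emph{offset} of a pair $(i,j)$ is $\theta_j-\theta_i$ modulo one. The argument of a reset equals, modulo one, the offset of the arc on which it occurs.

\subsection{Splay state stabilization}
The splay set $\mathcal S$ consists of the $x\in C$ with $\rho(x,\ell)=0$ for some ordering $\ell$ of $0,\frac1n,\dots,\frac{n-1}n$.

\begin{problem}\label{prob}
Find an admissible $Q$ for which a compact subset of $\mathcal S$, or of a prescribed neighborhood of $\mathcal S$, is AGAS.
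\end{problem}

\begin{remark}
The functions of \cite{fw} vanish on $[0,1-1/n]$, and therefore fail on every connected graph that is not complete. Give two nonadjacent oscillators the same phase, and space the $n-1$ distinct phases evenly. From this state and all nearby ones, no pulse ever has an effect.
\end{remark}

\section{Main Results}
\subsection{From local rules to almost global convergence}
\begin{definition}
A \emph{local rule} consists of a nonempty finite set $Z\subset(0,1)$, a radius $\eta>0$, and a continuous function $r$ on $K=Z+[-\eta,\eta]$. For each $z\in Z$, $r$ is affine on $[z-\eta,z]$ and on $[z,z+\eta]$, with nonzero slopes of modulus at most $2$.
\end{definition}

Let $\beta>0$ be a lower bound on the distances between distinct points of $Z\cup\{0,1\}$. Define the following constants, which depend only on $n$ and $\beta$:
\begin{gather*}
b=\frac{\beta}{24n^2},\qquad L=\lceil n^2(1+4n/b)\rceil,\\
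\kappa_0=\frac b{5L^2},\qquad M=2\cdot7^L.
\end{gather*}
Let $\kappa=\max_{x\in K}|r(x)-x|$. The rule is \emph{small} if $\eta,\kappa\le\kappa_0$.

An \emph{extension} of a small rule is a continuous $R\colon[0,1]\to[b,1-b]$ that equals $r$ on $K$. Under any extension, at most $L$ resets occur in $4n$ time units. A reset is \emph{locked} if its argument is in $K$, and \emph{free} otherwise. A \emph{locked run} is a piece of a solution in which all resets are locked. Locked runs do not depend on the extension.

\begin{assumption}\label{as}
The digraph $\Gr$, the rule $r$ and a relatively open set $\Ob\subset C$ satisfy the following.
\begin{itemize}
\item[(A.1)] There is $\theta^*\in\R^n$ such that $t_{ij}=\langle\theta^*_j-\theta^*_i\rangle\in K$ for all $(i,j)\in\Ed$, and $\Ob\supset\{x\in C:\rho(x,\theta^*)<\rho_0\}$ for some $\rho_0>M\delta$, where $\delta=\max_{\Ed}|r(t_{ij})-t_{ij}|$.
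\item[(A.2)] There is $c_0>0$ such that the initial state $x$ of any locked run of duration $T$ that avoids $\Ob$ satisfies
\[
\dist(x_j-x_i,Z+\Z)\le c_0^{-1}2^{-c_0T}\quad\forall(i,j)\in\Ed.
\]
\end{itemize}
\end{assumption}
Runs of bounded duration satisfy (A.2) automatically, for small $c_0$. If all locked runs avoiding $\Ob$ have uniformly bounded duration, we speak of the \emph{bounded case}.

For the rest of this subsection, $r$ is small and Assumption~\ref{as} holds. Fix $0<\sigma\le\kappa_0$ with $M(2\sigma+\delta)<\rho_0$. Let $\Pa$ be a finite partition of $[0,1]$ into intervals of positive length at most $\sigma$. We require that $K$ be a union of these intervals, and that $b$, $1-b$ and the points of $Z$ be endpoints.

Split each jump into \emph{steps}, one for each oscillator that is reset, in increasing order of index. The firing oscillator keeps phase $1$ until the last of these steps is over. Step $k$ has an arc $(i_k,j_k)$, a preceding state $x^k$, and an output $y_k$. Its \emph{label} $\lambda_k$ records the arc, the intervals of $\Pa$ containing the entries of $x^k$, and, for $k\ge1$, the interval containing $y_{k-1}$. There are finitely many labels.

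We first show that one free reset would suffice to reach $\Ob$, if the outputs of free resets could be chosen.

\begin{lemma}\label{lem:steer}
Given a free step $k$, one can prescribe for each free step $l\in[k,k+L)$ an interval of $\Pa$ contained in $[b,1-b]$, as a function of $\lambda_k,\dots,\lambda_l$, with the following property. Under any extension, if all these outputs fall in their prescribed intervals, then the solution meets $\Ob$.
\end{lemma}
\begin{proof}
Call a number \emph{clear} if its distance modulo one from $Z\cup(-Z)\cup\{0\}$ is at least $2b$. The other numbers occupy a measure less than $1/n^2$ on the circle.

The prescription has two stages. At the start of each, the label gives \emph{nominal positions} $\vartheta_j$ within $\sigma$ of the true ones, up to an irrelevant common rotation. We then choose destinations $\vartheta'_j$, as described below. At a free step on $(i,j)$, we replace $\vartheta_j$ by $\vartheta'_j$ and prescribe the interval containing $\langle\vartheta_j-\vartheta_i\rangle$. The first such step of $j$ in a stage is its \emph{promotion}. The prescribed values will be clear or equal to $t_{ij}$, so their intervals lie in $[b,1-b]$.

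Suppose the prescription is obeyed, and consider the $4n$ time units starting at step $k$. Let $a$ be the largest circular distance between a position and its nominal value. Each step increases $a$ by at most $\kappa_0$, so $a\le(L+1)\kappa_0$. Consequently, a reset whose nominal offset is clear is free.

A reset other than a promotion changes the phase by at most $5L\kappa_0<b$ modulo one. As its output is in $[b,1-b]$, the same bound holds for the real change. These changes total at most $b$, and each of the two promotions changes the phase by less than $1$. Hence every oscillator fires within any $4$ time units.

\emph{Stage 1.} Choose the destinations one by one so that $\vartheta'_j-\vartheta_i$ and $\vartheta'_j-\vartheta'_i$ are clear for all $i\ne j$. Each choice must avoid at most $2(n-1)$ sets of measure less than $1/n^2$, which is possible. Step $k$ promotes one oscillator. When a promoted oscillator fires, all the resets it causes are free. By strong connectivity, all oscillators are promoted within $4(n-1)$ time units, and the stage ends. Every offset is then farther than $\eta$ from $Z$.

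\emph{Stage 2.} Choose $\vartheta'=\theta^*+h\1_n$, with $h$ such that $\vartheta'_j-\vartheta_i$ is clear for all $i\ne j$. Fewer than $n^2$ sets must be avoided. The first reset of each oscillator in this stage is free: either the sender has not moved since Stage 1, or the nominal offset is clear. So all oscillators are promoted within $4$ time units, and locked resets occur only between promoted oscillators.

The argument of such a locked reset is within $2a$ of $t_{ij}$, in the same component of $K$. The reset therefore moves the receiver by at most $\delta+6a$. Thus each step of this stage replaces $a$ by at most $7a+\delta+\sigma$, and $a\le7^L(2\sigma+\delta)$ throughout the stage. After the jump containing the last promotion, $\rho(x,\theta^*)\le2a<\rho_0$.
\end{proof}

We now construct an extension with two integer parameters, $p\ge2$ and $\Lambda\ge64$. For $y\in[b,1-b]\setminus Z$, let $J(y)$ be the least integer $m\ge0$ with $\dist(y,Z)\ge b2^{-m}$. In the bounded case, take $J\equiv0$ instead. Let $\mu$ be the probability measure on $[b,1-b]$ with density proportional to $2^{-pJ}$. Let $\Psi\colon[0,1]\to[b,1-b]$ be the inverse of its distribution function, which is a homeomorphism.

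On the closure of each component of $[0,1]\setminus K$, set
\begin{equation}\label{eq:R}
R=\Psi\circ W,
\end{equation}
where $W$ is the following triangle wave. The component is divided into $\Lambda$ or $\Lambda+1$ equal \emph{laps}, and $W$ is affine on each lap. At the interior division points, $W$ alternates between $0$ and $1$. At the two ends, $W=\Psi^{-1}\circ r$ if the end is in $K$, and $W=0$ otherwise. The number of laps and the alternation are chosen so that $W$ changes by at least $1/2$ on each end lap. Then $R$ is an extension of $r$.

Cut $[b,1-b]$ into intervals at the discontinuities of $J$ and at the finitely many values of $r$ on the boundary of $K$. A \emph{piece} is a subinterval of a lap that is mapped onto one of these intervals, or one of the intervals $[z-\eta,z]$, $[z,z+\eta]$. The pieces cover $[0,1]$ up to a countable set, and $R$ is affine on each. In the bounded case there are finitely many.

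Below, the constants $c,c_1,c_2,c_3>0$ do not depend on $p$ or $\Lambda$. The next lemma says that a free reset either has a well spread output or produces a large gain of volume.

\begin{lemma}\label{lem:gain}
Let $X$ have a log-concave density $\varphi$ on one component of $[0,1]\setminus K$. Call $X$ \emph{narrow} if $w=1/\sup\varphi<\Lambda^{-1/2}$. Let $P(x)$ be the probability that $X$ lies in the piece containing $x$.
\begin{itemize}
\item[(a)] If $X$ is not narrow, then $\Pb(R(X)\in Y)\ge\mu(Y)/2$ for every interval $Y$.
\item[(b)] With $\nu=1$ if $X$ is narrow and $\nu=0$ otherwise,
\begin{multline*}
\Ex\log\big(|R'(X)|P(X)\big)\\ \ge\frac\nu4\log\Lambda+\frac{p-1}2\,\Ex J(R(X))-c_1.
\end{multline*}
\end{itemize}
\end{lemma}
\begin{proof}
(a) On each interior lap, $R$ maps the uniform distribution to $\mu$. Laps have length at most $1/\Lambda$, and the unimodal function $\varphi$ has total variation at most $2/w$. Replacing $\varphi$ by its infimum on each lap, and discarding the two end laps, loses a mass of at most $4/(w\Lambda)\le1/2$.

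(b) The set $\{J=0\}$ has measure at least $1/2$, and $\{J=m\}$ has measure at most $2^{-m}$. So the density of $\mu$ is at most $2\cdot2^{-pJ}$. Write $J$ for $J(R(X))$ and $I$ for the piece containing $X$. The construction gives
\[
|R'(X)|\ge\tfrac14\Lambda2^{pJ},\qquad|R(I)|\ge c2^{-J}.
\]
By Lemma~\ref{lem:lc}, $\log(|R'(X)|P(X))$ is at least
\[
\log\frac{\tau(X)}2+\min\Big\{\log\Lambda+pJ,\ \log\frac1w-J\Big\}
\]
minus a constant.

On every lap, the image of the uniform distribution is at most $2\mu$. Hence $\Pb(J\ge m)\le8w^{-1}2^{-(p+1)m}$ for real $m\ge0$. The positive part $U$ of $(p+1)J-\log(1/w)$ therefore satisfies $\Pb(U\ge u)\le8\cdot2^{-u}$, so $\Ex U\le5$.

Since $w\le1$, we have $\log(1/w)\ge\frac\nu2\log\Lambda$. Also, $\log(1/w)\ge(p+1)J-U$. Averaging these two bounds shows that the minimum above is at least $\frac\nu4\log\Lambda+\frac{p-1}2J-\frac U2$. Taking expectations finishes the proof.
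\end{proof}

\begin{theorem}\label{th:ext}
Let $r$ be a small local rule. Consider any family of strongly connected digraphs on $\mathcal V$, each with a set $\Ob$ satisfying Assumption~\ref{as}. There is one extension $R$ such that, for each digraph in the family and almost every initial condition, the maximal solution is unique and meets $\Ob$. If the whole family is in the bounded case, $R$ can be taken with finitely many affine pieces.
\end{theorem}
\begin{proof}
The family is finite. It thus suffices to treat one digraph, and to show that \eqref{eq:R} works for all large $p$ and then all large $\Lambda$. We use $J\equiv0$ only if the whole family is in the bounded case.

Draw $x^0$ uniformly from an arbitrary $(n-1)$-dimensional cube in a face $C_i=\{x\in C:x_i=1\}$. Let $S$ be the event that the solution never meets $\Ob$. We show that $\Pb(S)<1/2$, with $p$ and $\Lambda$ independent of the cube.

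\emph{Step 1: volume count.} Let $I_k$ be the piece containing the argument of step $k$. Let $\F_k$ be generated by $\lambda_0,I_0,\dots,\lambda_{k-1},I_{k-1},\lambda_k$. We claim that, given $\F_k$, the state $x^k$ is uniform on a convex subset of $C_{i_k}$ of positive $(n-1)$-volume $v_k$.

Indeed, conditioning on $I_k$ intersects this set with a slab. The reset then acts affinely, with Jacobian $|R'|$. If the jump ends and $i'$ fires next, the flow maps each $x_l$ to $x_l+1-x_{i'}$, where $x_{i_k}=0$. The linear part of this map and its inverse are integer matrices, so it preserves volume. Conditioning on $\lambda_{k+1}$ imposes only linear inequalities. This proves the claim by induction. Ties for the next firing lie on hyperplanes, so the solution is almost surely unique. Moreover,
\[
v_{k+1}=v_k\,\Pb(I_k\mid\F_k)\,|R'|\,\Pb(\lambda_{k+1}\mid\F_k,I_k),
\]
where the probabilities are those of the realized values.

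The expected logarithm of the last factor is minus a conditional entropy. It is thus at least minus the logarithm of the number of labels. At a locked step, $\Pb(I_k\mid\F_k)=1$ and $|R'|$ is bounded below by a positive constant. At a free step, Lemma~\ref{lem:gain} applies to the conditional law of the argument.

Let $N_k\in\F_k$ be the event that step $k$ is free and this law is narrow. Let $J_k=J(y_k)$ at free steps and $J_k=0$ at locked steps. Then
\[
\Ex\log v_{k+1}\ge\Ex\log v_k+\tfrac{\log\Lambda}4\Pb(N_k)+\tfrac{p-1}2\Ex J_k-c_2.
\]
Since $v_k\le1$ and $\Ex\log v_0$ is finite, summation gives
\begin{align}
\limsup_{m\to\infty}\frac1m\sum_{k<m}\Pb(N_k)&\le\frac{4c_2}{\log\Lambda},\label{eq:narrow}\\
\limsup_{m\to\infty}\frac1m\sum_{k<m}\Ex J_k&\le\frac{2c_2}{p-1}.\label{eq:J}
\end{align}

\emph{Step 2: free steps are frequent on $S$.} On $S$, there is almost surely a first free step $k_0$. Otherwise, (A.2) would put all arc offsets of $x^0$ in $Z$.

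Let step $k$ be free. At the end of its jump, the arc $(i_k,j_k)$ has offset $y_k$. On $S$, (A.2) and Proposition~\ref{prop:basic} show that the next free step comes within $c_3(1+J_k)$ steps. This is also true in the bounded case, with $J\equiv0$. Hence, on $S$,
\[
m-k_0\le c_3\sum_{k<m}\big(1_{\{k\text{ free}\}}+J_k\big).
\]
Fix $p$ with $2c_2/(p-1)\le1/(4c_3)$, and suppose that $\Pb(S)\ge1/2$. Take the positive part of the left side, divide by $m$, and use dominated convergence and \eqref{eq:J}. This yields
\begin{equation}\label{eq:free}
\liminf_{m\to\infty}\frac1m\sum_{k<m}\Pb(S\cap\{k\text{ free}\})\ge\frac1{4c_3}.
\end{equation}

\emph{Step 3: some prescription is obeyed.} Let $E_k\in\F_{k+L}$ be the event that step $k$ is free and the prescription of Lemma~\ref{lem:steer} started at $k$ is obeyed. It is disjoint from $S$. Therefore the event
\[
A_k=\{k\text{ free}\}\setminus\bigcup_{l\le k-L}E_l
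\]
belongs to $\F_k$ and contains $S\cap\{k\text{ free}\}$. No outcome lies in more than $L$ of the events $A_k\cap E_k$.

Let $p_0>0$ be half the least $\mu$-measure of an interval of $\Pa$ inside $[b,1-b]$. It does not depend on $\Lambda$. By Lemma~\ref{lem:gain}(a), outside $N_l$, step $l$ obeys the prescription with probability at least $p_0$ given $\F_l$. Locked steps obey it trivially. Applying this $L$ times gives
\[
\Pb(A_k\cap E_k)\ge p_0^L\,\Pb(A_k)-\sum_{l=k}^{k+L-1}\Pb(N_l).
\]
Average over $k<m$ and let $m\to\infty$. By \eqref{eq:narrow} and \eqref{eq:free},
\[
0\ge\frac{p_0^L}{4c_3}-\frac{4Lc_2}{\log\Lambda},
\]
which is false for large $\Lambda$.

Thus the points of $C_i$ whose solution avoids $\Ob$ fill less than half of every cube. By the Lebesgue density theorem, they form a null set. Every point of $C$ reaches a face by translation along $\1_n$, so the exceptional subset of $C$ is null as well.
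\end{proof}

\begin{remark}
The volume count allows a small fraction of the resets to behave arbitrarily. These could land so close to an unwanted equilibrium that the network spends nearly all its time leaving it. The weight $2^{-pJ}$ rules this out, by making $R$ very steep where the zigzag crosses a value in $Z$.
\end{remark}

\subsection{Behavior of locked runs}
It remains to design local rules. Two lemmas serve all three designs.

\begin{lemma}\label{lem:run}
Let $r$ be small, and let $\omega=\eta+L\kappa<b$. In a locked run of duration at least $2$:
\begin{itemize}
\item[(a)] every oscillator fires within any $2$ time units;
\item[(b)] for each arc there are fixed $z_{ij}\in Z$ and $m_{ij}\in\Z$ such that $|\theta_j-\theta_i-m_{ij}-z_{ij}|\le\omega$ throughout the run;
\item[(c)] between two consecutive firings, $j$ hears each in-neighbor once, in order of nondecreasing $z_{ij}$;
\item[(d)] if $Z\subset\frac1N\Z$ and $\beta=1/N$, then $m_{ij}+z_{ij}=\ell_j-\ell_i$ for some $\ell\in(\frac1N\Z)^n$.
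\end{itemize}
\end{lemma}
\begin{proof}
In $2$ time units, the positions move by at most $L\kappa$ in total. This gives (a). In that time each arc is used, at a moment when its offset is in $K$. So $\theta_j-\theta_i$ is always within $\omega$ of $Z+\Z$. It changes by at most $\kappa$ at a time, hence its nearest point cannot change. This is (b).

Oscillator $i$ fires when $\theta_i+t$ reaches the next integer. By (b), this happens once in each cycle of $j$, with $x_j$ within $\omega$ of $z_{ij}$. Since $2\omega+L\kappa<\beta$, (c) follows.

For (d), take the signed sum of $m_{ij}+z_{ij}$ around any cycle, ignoring directions. It is a multiple of $1/N$ of modulus at most $n\omega<1/N$, so it vanishes.
\end{proof}

In case (d), let $e=\theta-\ell$, so that $\osc e\le n\omega$. If $r(z+u)=z+f_z(u)$, then a reset on $(i,j)$ reads
\begin{equation}\label{eq:e}
e_j^+=e_i+f_{z_{ij}}(e_j-e_i).
\end{equation}
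Conversely, if all arc offsets of $\ell$ are in $Z$, then resets are locked and obey \eqref{eq:e} as long as $\osc e\le\eta$.

The second lemma is a standard consensus estimate.

\begin{lemma}\label{lem:avg}
Let $0<\gamma\le1/2$. Suppose that, along a locked run, a vector $e$ changes only at resets, by $e_j^+=(1-\gamma)e_j+\gamma e_i$. Then $\osc e$ is nonincreasing, and is multiplied by at most $1-\gamma^L$ in any $4n$ time units.
\end{lemma}
\begin{proof}
The updates are convex combinations. Normalize so that initially $\max e=0$ and $\min e=-1$. After $k$ resets, the initial minimizer and every oscillator reached from it by a chain of resets have $e_j\le-\gamma^k$. By Lemma~\ref{lem:run}(a), all oscillators are reached within $4n$ time units.
\end{proof}

\subsection{The exact splay state on Hamiltonian networks}
Call $\ell\in(\frac1n\Z)^n$ \emph{good} if $\ell_j-\ell_i\equiv-1/n$ modulo one on all arcs $(i,j)$ of some directed Hamiltonian cycle of $\Gr$. Define
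\[
\A_\Gr=\{x\in C:\rho(x,\ell)=0\text{ for some good }\ell\}\subset\mathcal S.
\]
These are the splay configurations in which each oscillator hears the one that fires just before it.

\begin{theorem}\label{th:ham}
For every $n\ge2$, there is an admissible $Q$ such that $\A_\Gr$ is AGAS for every Hamiltonian digraph $\Gr$ with $n$ vertices. Moreover, $Q(k/n)=0$ for $0<k<n$, so pulses have no effect on $\A_\Gr$.
\end{theorem}
\begin{proof}
Let $Z=\{\frac1n,\dots,\frac{n-1}n\}$, $\beta=1/n$, $\eta=\kappa_0/2$ and $s=1/(n2^{n+1})$. Define a small rule by $r(z+u)=z+f_z(u)$, where
\begin{equation}\label{eq:ham}
f_z(u)=\begin{cases}u&\text{if }u\le0,\\2u&\text{if }u>0,\ z\ne\frac{n-1}n,\\-su&\text{if }u>0,\ z=\frac{n-1}n.\end{cases}
\end{equation}
Consider a locked run, with $\ell$ and $e$ as in \eqref{eq:e}. Call an arc \emph{short} if $z_{ij}=\frac{n-1}n$, and \emph{ordinary} otherwise. With $u=e_j-e_i$, nothing moves if $u\le0$. If $u>0$, an ordinary reset raises $e_j$ by $u$, and a short reset lowers it to $e_i-su$. After any short reset, $e_j\le e_i$.

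By Lemma~\ref{lem:run}(c), the short resets come last between two firings of $j$. Thus $e_j$ first rises and then falls. We call the value of $e_j$ when $j$ fires a \emph{firing value}. In this proof, $c$ and $c'$ denote constants depending only on $n$, which may change from line to line.

The length of a directed cycle of short arcs is a multiple of $n$. Hence either $\ell$ is good, or the short arcs contain no directed cycle.

[Case 1]: $\ell$ is good. Since $\osc e<1/n$, the oscillators fire in the order of the Hamiltonian cycle. Let $\xi_1,\xi_2,\dots$ be the successive firing values. Each firing is heard on a short arc by the next oscillator to fire, so this sequence is nonincreasing.

Let $k>n$ and $d_k=\xi_{k-n}-\xi_{k-1}$. The oscillator $j$ that fires $k$th starts its cycle with $e_j-\xi_{k-1}=d_k\ge0$. Each ordinary reset at most doubles this difference, and does not decrease it. At the short reset, therefore, $0\le u\le2^nd_k$, and
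\[
0\le\xi_{k-1}-\xi_k=su\le\frac{d_k}{2n}.
\]
So each decrement is at most half the largest of the preceding $n-1$, and $d_k$ decays exponentially.

The same doubling bound gives $\osc e\le cd_k$ just before the $k$th firing. Each reset moves a position by at most $2\osc e$. Hence $d_{n+1}$, and $\osc e$ during the first $n$ firings, are at most $c\osc e(0)$. Altogether, for some $\bar c\ge1$,
\begin{equation}\label{eq:conv}
\osc e(t)\le\bar c\,2^{-t/\bar c}\osc e(0).
\end{equation}

Let $\Ob$ be the set where $\rho(x,\ell)<\eta/\bar c$ for some good $\ell$. From $\Ob$, \eqref{eq:conv} keeps $\osc e<\eta$, so by induction all resets are locked. Thus $\A_\Gr$ is stable and attracts all solutions from $\Ob$. Locked runs with good $\ell$ enter $\Ob$ in bounded time. Since $\Gr$ is Hamiltonian, a good $\ell$ exists, and (A.1) holds with $\delta=0$.

[Case 2]: the short arcs contain no directed cycle. Call an oscillator a \emph{head} if no short arc enters it, and let $H(t)$ be the largest $e_j$ over the heads. Heads never move down, and an oscillator at the minimum of $e$ does not move. Hence $H$ is nondecreasing and $\min e$ is nonincreasing. Let $g=H-\min e$, so that $0\le g\le\osc e$.

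The firing value of an oscillator that is not a head is at most the last value it heard on a short arc. Tracing short arcs backward leads to a head. So every firing value at a time $t\ge2n$ is at most $H(t)$.

Fix a window $[t_0,t_0+6n]$ in the run, with $t_0\ge2n$. Let $h=H(t_0)$, and let $\Delta$ be the increase of $H$ over the window. All firing values in the window are at most $h+\Delta$. We claim that
\begin{equation}\label{eq:mid}
\osc e\le c\Delta\quad\text{at the midpoint of the window.}
\end{equation}

Suppose that two consecutive firing values of $j$ in the window are at least $h-c\Delta$. Between them $e_j\ge h-c\Delta$, since it rises and then falls. A short reset with $u>0$ leaves $e_j\le h+\Delta-su$. It therefore has $u\le(c+1)\Delta/s$, and it lowers $e_j$ by at most $2u$. The peak of $e_j$ is thus at most $h+\Delta+2n(c+1)\Delta/s$. This bounds $u$ by a multiple of $\Delta$ at ordinary resets as well. Consequently, between the two firings, $|e_j-h|\le c'\Delta$, and every firing value heard by $j$ is at least $h-c'\Delta$.

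A head attaining $H(t_0)$ has firing values at least $h$ in the whole window. The previous paragraph passes such a lower bound to the in-neighbors, with a larger constant, on an interval shortened by $3$ at each end. Every oscillator has a path of length less than $n$ to this head. So all oscillators obey a lower bound on the middle $6$ time units. One more application gives \eqref{eq:mid}.

Since $|f_z(u)|\ge s|u|$, a reset divides $\osc e$ by at most $1+1/s$. For the window with $t_0=2n$, \eqref{eq:mid} therefore gives $g(8n)\ge\Delta\ge\osc e(0)/c$. In each later window, $g$ increases by at least $\Delta\ge g(t_0)/c$. Hence $g(T)\ge c^{-1}2^{T/c}\osc e(0)$ for $T\ge8n$. As $g<1$ in a locked run, $\osc e(0)\le c2^{-T/c}$.

The two cases prove (A.2). Theorem~\ref{th:ext}, applied to all Hamiltonian digraphs on $\mathcal V$, completes the proof.
\end{proof}

\begin{remark}
The square of every $2$-connected graph is Hamiltonian \cite{fleischner}. Theorem~\ref{th:ham} therefore covers every $2$-connected network in which pulses are heard within two hops. Since the network finds a Hamiltonian cycle by itself, short transients on all these digraphs should not be expected.
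\end{remark}

\subsection{Arbitrary connected graphs}
Without a Hamiltonian cycle, we perturb the target so that each arc is identified by its offset. Pulses then produce tiny shifts, chosen so that the oscillators can share a common frequency only in the correct arrangement.

\begin{theorem}\label{th:conn}
Let $\Gr$ be a connected graph, $\theta^\circ\in\R^n$ and $\varepsilon>0$. There is an admissible $Q$, with finitely many affine pieces, for which some compact set $\A$ is AGAS and has the following properties. Solutions in $\A$ have period one, and every $x\in\A$ satisfies $\rho(x,\theta^\circ\circ\pi)<\varepsilon$ for some automorphism $\pi$ of $\Gr$. In particular, $\A$ can be placed in any neighborhood of $\mathcal S$.
\end{theorem}
\begin{proof}
\emph{Step 1: the rule.} Choose $\theta^*$ with $\osc(\theta^*-\theta^\circ)<\varepsilon/2$ and with $1,\theta^*_1,\dots,\theta^*_n$ rationally independent. For an arc $\alpha=(v,w)$, let $t_\alpha=\langle\theta^*_w-\theta^*_v\rangle$. These numbers are distinct and irrational. Let $2\beta$ be the least distance between distinct points of $\{t_\alpha\}\cup\{0,1\}$. Choose $0<\eta\le\min\{\kappa_0,\varepsilon\}$ so that $\omega'=(L+2)\eta$ satisfies
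\begin{equation}\label{eq:irr}
n\omega'<\dist(l\,t_\alpha,\Z)\quad\forall\alpha\in\Ed,\ 1\le l\le n.
\end{equation}
Note that $n\omega'<\beta$.

List the arcs entering $w$ as $\alpha_{w,1},\dots,\alpha_{w,d_w}$, by increasing $t_\alpha$. Let $a_{w,0}=a_{w,d_w}=0$. Choose all the remaining numbers $a_{w,k}$, $0<k<d_w$, rationally independent and of modulus at most $\bar a=\eta/(8M)$. For $\alpha=\alpha_{w,k}$, define
\begin{gather*}
z_\alpha=t_\alpha+a_{w,k-1},\qquad q_\alpha=a_{w,k}-a_{w,k-1},\\
r(z_\alpha+u)=z_\alpha+q_\alpha+(1-\gamma)u,\qquad|u|\le\eta.
\end{gather*}
Here $0<\gamma\le1/2$ is so small that every nonzero sum $\sum_\alpha k_\alpha q_\alpha$, with integers $|k_\alpha|\le n$, has modulus greater than $4n\gamma\eta$.

With $Z=\{z_\alpha\}$, this is a small rule, with $\kappa\le\eta$ and $\delta\le3\bar a$. Let $\Ob$ be the set where $\rho(x,\theta^*\circ\pi)<\eta/2$ for some automorphism $\pi$. Then (A.1) holds.

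\emph{Step 2: a long locked run determines an automorphism.} By Lemma~\ref{lem:run}, each arc has a fixed \emph{type} $\alpha\in\Ed$, and its offset stays within $\omega'$ of $t_\alpha$. Opposite arcs have opposite offsets, hence opposite types. Let $N_j(\alpha)$ be the number of arcs of type $\alpha$ entering $j$.

Differences of positions vary by less than $1$ during the run. So, if one oscillator fires $F$ times, each fires $F+O(1)$ times. The total displacement of $\theta_j$ is then $F\sum_\alpha N_j(\alpha)q_\alpha$, with an error of at most $Fn\gamma\eta+O(1)$. For any $j,j'$, this gives
\[
\Big|\sum_\alpha\big(N_j(\alpha)-N_{j'}(\alpha)\big)q_\alpha\Big|\le2n\gamma\eta+O(1/F).
\]
If the duration exceeds a fixed constant, the choice of $\gamma$ forces this sum to vanish.

By rational independence, the coefficient of each $a_{w,k}$ with $0<k<d_w$ vanishes. That is, $N_j(\alpha_{w,k})-N_j(\alpha_{w,k+1})$ does not depend on $j$. If it were nonzero, every oscillator would have an incoming arc of one common type $\alpha$. These arcs would contain a directed cycle of length $l\le n$. Its offsets sum to an integer, which contradicts \eqref{eq:irr}. Hence $N_j(\alpha_{w,k})$ is a number $B_{jw}$ that does not depend on $k$.

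It follows that all types entering the same vertex occur equally often in the network. So do opposite types. By connectivity, all types occur equally often. There are as many types as arcs, so each occurs once.

Thus each column of the nonnegative integer matrix $B$ sums to one. No row is zero, so $B$ is the matrix of a permutation $\pi$. The type of $(i,j)$ enters $\pi(j)$, and its opposite enters $\pi(i)$. This type is therefore $(\pi(i),\pi(j))$. We conclude that $\pi$ is an automorphism, and that $\rho(x,\theta^*\circ\pi)\le n\omega'<\beta$ throughout the run.

\emph{Step 3: convergence.} Let $\pi$ be an automorphism and let $\rho(x,\theta^*\circ\pi)<\beta$. The phases of the neighbors of $j$ are then more than $\beta$ apart. Let $\alpha_{\pi(j),k}$ be the type of the arc coming from the neighbor with the largest phase. Define
\[
e_j=\theta_j-\theta^*_{\pi(j)}-a_{\pi(j),k-1}-m_j,
\]
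where the integers $m_j$ are fixed so that $\osc e$ is least. The indices $k$ are locally constant in $x$. So $V=\osc e$ is a continuous function of $x$, and it differs from $\rho(x,\theta^*\circ\pi)$ by at most $2\bar a\le\eta/4$.

Along a locked run, the index of $j$ changes only when $j$ hears a pulse. It then advances by one, cyclically. A firing oscillator has index $1$, for which the correction $a_{w,0}$ is zero. A reset of type $\alpha$ on $(i,j)$ therefore has argument $z_\alpha+e_j-e_i$. The shift $q_\alpha$ equals the change of the correction, so
\[
e_j^+=(1-\gamma)e_j+\gamma e_i.
\]

Let $\A$ be the union over $\pi$ of the sets $\{V=0\}$. It is compact, and on it $\rho(x,\theta^*\circ\pi)\le\eta/4$. On $\Ob$ we have $V<\eta$, so all later resets are locked. By Lemma~\ref{lem:avg}, $\A$ is nonempty and stable, and attracts all solutions from $\Ob$. On $\A$, the firing times are those of the pattern $\theta^*\circ\pi$, so solutions have period one.

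By Step 2 and Lemma~\ref{lem:avg}, locked runs enter $\Ob$ in bounded time. We are in the bounded case, and Theorem~\ref{th:ext} applies. For the last claim, take $\theta^\circ_j=j/n$ and $\varepsilon$ small.
\end{proof}

\subsection{Schedules with spatial reuse}
In multi-hop scheduling, only neighbors need to fire apart. Let $N\ge2d\ge2$ be integers, and let $Z_{N,d}=\{\frac dN,\frac{d+1}N,\dots,\frac{N-d}N\}$. Define
\[
\A_{N,d}=\{x\in C:\langle x_j-x_i\rangle\in Z_{N,d}\ \ \forall(i,j)\in\Ed\}.
\]
We recall two facts about the circular chromatic number $\chi_c(\Gr)$, which is rational \cite{zhu}. The largest possible value of the least circular distance between neighboring phases is $1/\chi_c(\Gr)$. The set $\A_{N,d}$ is nonempty if and only if $\chi_c(\Gr)\le N/d$.

\begin{theorem}\label{th:col}
Given $n$, $N$ and $d$, there is an admissible $Q$, with finitely many affine pieces and vanishing on $Z_{N,d}$, such that $\A_{N,d}$ is AGAS for every connected graph with $n$ vertices and $\chi_c(\Gr)\le N/d$.
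\end{theorem}
\begin{proof}
Take $Z=Z_{N,d}$, $\beta=1/N$, $\eta=\kappa_0$ and $r(z+u)=z+u/2$. Let $\Ob$ be the set where $\rho(x,\ell)<\eta$ for some $\ell\in\A_{N,d}$. Then (A.1) holds with $\delta=0$. By \eqref{eq:e} and Lemma~\ref{lem:avg}, $\A_{N,d}$ is stable and attracts all solutions from $\Ob$, and locked runs enter $\Ob$ in bounded time. Theorem~\ref{th:ext} applies.
\end{proof}

Taking $N/d=\chi_c(\Gr)$ gives the largest separation that any arrangement of phases on $\Gr$ can have.

\section{Examples}
\subsection{A ring of four oscillators}
Any $Q$ for which pulses have no effect on $\A_\Gr$ vanishes at $1/4$ and $3/4$. It therefore also preserves an unwanted configuration, in which oscillators $1$ and $3$ fire together and oscillators $2$ and $4$ follow a quarter of a cycle later.

Under \eqref{eq:ham}, this configuration repels. Oscillators $1$ and $3$ are heads. Take $e_1=e_3$ and $e_2=e_4$, and let $u=e_1-e_2$. If $u>0$, the followers do not move and each head hears two pulses, so $u$ is multiplied by $4$ in every cycle. If $u<0$, the first short reset replaces $u$ by $s|u|>0$, and the same growth follows. With a small positive slope in place of $-s$, this second perturbation would decay.

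\subsection{A path of three oscillators}
This graph is not Hamiltonian. In the rule of Theorem~\ref{th:conn}, the leaves receive the shift $q_\alpha=0$. The center receives $+a$ from one leaf and $-a$ from the other, and these cancel over a cycle. If both leaves take the position of the first, the center gains $2a$ per cycle. The weak averaging cannot compensate for this. The offsets drift out of $K$, a free reset occurs, and the search resumes.

\section{Conclusion}
All-to-all coupling is not needed for almost global splay state stabilization of identical, memoryless PCOs. A continuous phase response function achieves it exactly on Hamiltonian digraphs, and to any accuracy on connected undirected graphs. The same extension theorem yields optimal separation between neighbors. Our functions have a very large number of laps, and we have not bounded their transients. Two questions remain: which non-Hamiltonian graphs admit exact stabilization, and on which networks a simple function converges quickly.

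\begin{thebibliography}{99}
\bibitem{bobkov} S. Bobkov. Extremal properties of half-spaces for log-concave distributions. \emph{Ann. Probab.}, 24(1), 1996.
\bibitem{buescu} J. Buescu and H. M. Oliveira. Almost-global convergence to twisted states in discrete Huygens rings. arXiv:2610.19953, 2026.
\bibitem{cornejo} A. Cornejo and F. Kuhn. Deploying wireless networks with beeps. In \emph{Proc. DISC}, 2010.
\bibitem{degesys} J. Degesys and R. Nagpal. Towards desynchronization of multi-hop topologies. In \emph{Proc. IEEE SASO}, 2008.
\bibitem{duffy} K. R. Duffy, C. Bordenave, and D. J. Leith. Decentralized constraint satisfaction. \emph{IEEE/ACM Trans. Netw.}, 21(4), 2013.
\bibitem{ercsey} M. Ercsey-Ravasz and Z. Toroczkai. Optimization hardness as transient chaos in an analog approach to constraint satisfaction. \emph{Nature Physics}, 7, 2011.
\bibitem{fw} F. Ferrante and Y. Wang. Robust almost global splay state stabilization of pulse coupled oscillators. \emph{IEEE Trans. Automat. Control}, 62(6):3083--3090, 2017. arXiv:1908.00968.
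\bibitem{ferrari} L. Ferrari, A. Scaglione, R. Gentz, and Y.-W. P. Hong. Convergence results on pulse coupled oscillator protocols in locally connected networks. arXiv:1705.05954, 2017.
\bibitem{fleischner} H. Fleischner. The square of every two-connected graph is Hamiltonian. \emph{J. Combin. Theory Ser. B}, 16, 1974.
\bibitem{gao} H. Gao and Y. Wang. Analysis and design of phase desynchronization in pulse-coupled oscillators. arXiv:1603.03313, 2016.
\bibitem{goebel} R. Goebel, R. G. Sanfelice, and A. R. Teel. \emph{Hybrid Dynamical Systems: Modeling, Stability, and Robustness}. Princeton University Press, 2012.
\bibitem{memm} R.-M. Memmesheimer and M. Timme. Designing the dynamics of spiking neural networks. \emph{Phys. Rev. Lett.}, 97:188101, 2006.
\bibitem{mirollo} R. E. Mirollo and S. H. Strogatz. Synchronization of pulse-coupled biological oscillators. \emph{SIAM J. Appl. Math.}, 50:1645--1662, 1990.
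\bibitem{moser} R. A. Moser. A constructive proof of the Lov\'asz local lemma. In \emph{Proc. ACM STOC}, 2009.
\bibitem{motskin} A. Motskin, T. Roughgarden, P. Skraba, and L. Guibas. Lightweight coloring and desynchronization for networks. In \emph{Proc. IEEE INFOCOM}, 2009.
\bibitem{ogy} E. Ott, C. Grebogi, and J. A. Yorke. Controlling chaos. \emph{Phys. Rev. Lett.}, 64:1196--1199, 1990.
\bibitem{pagliari} R. Pagliari, Y.-W. P. Hong, and A. Scaglione. Bio-inspired algorithms for decentralized round-robin and proportional fair scheduling. \emph{IEEE J. Sel. Areas Commun.}, 28(4), 2010.
\bibitem{phillips} S. Phillips and R. G. Sanfelice. Robust asymptotic stability of desynchronization in impulse-coupled oscillators. \emph{IEEE Trans. Control Netw. Syst.}, 3(2), 2016.
\bibitem{prekopa} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34, 1973.
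\bibitem{sepulchre} R. Sepulchre, D. A. Paley, and N. E. Leonard. Stabilization of planar collective motion with limited communication. \emph{IEEE Trans. Automat. Control}, 53(3), 2008.
\bibitem{zhu} X. Zhu. Circular chromatic number: a survey. \emph{Discrete Math.}, 229:371--410, 2001.
\end{thebibliography}
\end{document}
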